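# APPROXIMATING THE NONDOMINATED SET OF A FIXED NUMBER OF NONCONVEX QUADRATICS ON A BALL IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $m$ quadratic functions over the Euclidean unit ball of $\mathbb R^n$ subject to $p$ quadratic constraints. The coefficient matrices have norm at most one, and no convexity is assumed. For fixed $k=m+p$ we give a randomized algorithm which approximates the whole nondominated set up to an additive error $\varepsilon$, with constraint violation at most $\varepsilon$. It uses $\varepsilon^{-O(k)}N\log n$ arithmetic operations, where $N\ge n$ is the cost of a matrix-vector product. Thus the running time is nearly linear in the size of the data and polynomial in $1/\varepsilon$, whereas the known algebraic methods need $n^{O(k)}$ operations. For $m\ge2$ and $p\le m$ the exponent of $1/\varepsilon$ is optimal up to an absolute factor. The algorithm branches on supporting hyperplanes of an auxiliary convex body in the image space, and the number of its subproblems is bounded independently of $n$.

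**Key words.** multiobjective optimization, nonconvex quadratic optimization, global optimization, joint numerical range, CDT problem

**AMS subject classifications.** 90C20, 90C26, 90C29, 90C60

## 1. Introduction.

A multiobjective optimization problem (MOP) usually has infinitely many nondominated points, and solving it means approximating all of them. For nonconvex objectives two difficulties come together. Local methods may stop at points which are not globally efficient, and even the global minimization of all weighted sums may miss large parts of the nondominated set.

Deterministic methods which overcome both difficulties subdivide the preimage space into boxes. Fernández and Tóth [10] bound two objectives by interval arithmetic. Niebling and Eichfelder [18] treat any number of objectives. They attach a convex lower bound set to each box and use selected Benson cuts [5] to compare it with the upper bounds. A general framework is given in [8]. These methods apply to general smooth functions, but their effort grows quickly with the number $n$ of variables. In [18, Table 1] the number of iterations rises from 41 for $n=1$ to 20966 for $n=4$, although each of the two objectives is a function of a single quadratic.

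This raises the question of whether a nonconvex nondominated set has to be much more expensive, in terms of $n$, than one weighted sum. We study it for quadratic functions on a Euclidean ball. There a weighted sum is a trust region problem, which Hazan and Koren [14] solve to additive accuracy in nearly linear time. Box subdivision with convex lower bound sets is exponential in $n$ even in this case, as we show in section 6. The ball cannot be replaced by a box, since an algorithm polynomial in $n$ and $1/\varepsilon$ would then solve the NP-hard maximum cut problem.

For a fixed number $k$ of quadratic functions, polynomial algorithms come from real algebraic geometry; see Barvinok [3], Grigoriev and Pasechnik [11], and Bienstock [7]. They are suited to very high accuracy, but the degree of the polynomial grows with $k$. The bound in [11] is $n^{O(k)}$. For the CDT problem, with one objective and two ellipsoidal constraints, the eigenvalue method of [21] needs about $n^6$ operations. Quasi-polynomial covers of the images of more general polynomial maps are studied in [6].

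Nearly linear running times are known for one quadratic objective and one quadratic constraint [14, 24]. These problems have exact convex reformulations. Such hidden convexity is in general confined to very few functions; see [15, 25] for recent results. To our knowledge, no algorithm which is nearly linear in the data and polynomial in $1/\varepsilon$ has been published even for the general CDT problem.

We give such an algorithm for every fixed $k$. For $k$ quadratics with coefficient matrices of norm at most one, it computes with high probability an $\varepsilon$-net of the entire image of the unit ball. The number of arithmetic operations is $C(k)\varepsilon^{-c_0k}N\log n$, where $c_0$ is an absolute constant and $N\geq n$ is the cost of a matrix-vector product. An approximation of the nondominated set follows, with constraints satisfied up to $\varepsilon$. For $m$ objectives the output alone may require order $\varepsilon^{-(m-1)}$ points.

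As in [18], we compute only selected supporting hyperplanes of a convex set. Our set is built from sums of leading eigenvalues, and each of its thin caps confines the relevant preimages to a few spectral subspaces. Branching on all caps would give an exponent of order $k^2$. We obtain the order $k$ by charging the number of branches to the volume which they remove from the image.

Several ingredients are known. Bounds on the index of a Lagrangian, as in Lemma 3.2, are classical for quadratic systems [1, 26]. Counting caps by their volume is the idea behind economic cap coverings [2]. Lemma 3.5 uses Korobov's lattices (see [19]), and Lemma 3.7 is an argument from [16, 17].

Section 2 contains the main statements and the tools. The algorithm is developed for quadratic forms on a sphere in section 3 and analyzed in section 4. Linear terms and constraints are added in section 5. Section 6 gives lower bounds and further applications, and section 7 lists open questions.

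## 2. Basics of multiobjective and quadratic optimization.

Let $\|\cdot\|$ denote the Euclidean or the spectral norm, $B^n$ the closed unit ball, and $e$ the all-ones vector. Inequalities between vectors are componentwise. A function on $\mathbb R^n$ is a *normalized quadratic* if it has the form $x\mapsto(1,x^T)\,Q\,(1,x^T)^T$ with $Q$ symmetric and $\|Q\|\le1$. We study

$$\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad x\in M:=\{x\in B^n\mid g_r(x)\le0,\ r=1,\dots,p\},$$

where all $f_j$ and $g_r$ are normalized quadratics.

**Definition 2.1.** A finite set $\mathcal A\subseteq B^n$ is an *$\varepsilon$-approximation* of (MOP) if

(i) for every $y\in M$ there is an $x\in\mathcal A$ with $f(x)\le f(y)+\varepsilon e$,

(ii) there are no $x\in\mathcal A$ and $y\in M$ with $f(y)\le f(x)-\varepsilon e$, and

(iii) $g_r(x)\le\varepsilon$ for all $x\in\mathcal A$ and all $r$.

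If moreover $\mathcal A\subseteq M$, then its points are $\varepsilon$-efficient in the sense of [18].

We count exact arithmetic operations on real numbers, including comparisons, square roots, and draws of standard normal variables. Let $N\ge n$ bound the cost of multiplying any one of the coefficient matrices by a vector. For sparse data, $N$ is of the order of $n$ plus the number of nonzero entries. For $\varepsilon,\xi\in(0,1)$ put
$$\mathcal T(\varepsilon):=C(k)\,\varepsilon^{-c_0k}\,N\log(2n/\xi).$$
Our two main results hold with an absolute constant $c_0$ and a number $C(k)$ depending only on $k$.

**Theorem 2.2.** *Let $q=(q_1,\dots,q_k)$ consist of normalized quadratics. With $\mathcal T(\varepsilon)$ operations one can compute a finite set $Z\subseteq B^n$ such that, with probability at least $1-\xi$,*
$$\text{for every }y\in B^n\text{ there is an }x\in Z\text{ with }\|q(x)-q(y)\|_\infty\le\varepsilon .$$
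*Such a set can also be computed deterministically with $C(k)\varepsilon^{-c_0k}$ eigendecompositions of order at most $n+2$ and $C(k)\varepsilon^{-c_0k}n^3$ further operations.*

**Theorem 2.3.** *Let $k=m+p$.*

(i) *With $\mathcal T(\varepsilon)$ operations one obtains an $\varepsilon$-approximation of* (MOP) *with probability at least $1-\xi$.*

(ii) *Let the $g_r$ be convex, and let $\hat x\in B^n$ and $\omega\in(0,1]$ with $g_r(\hat x)\le-\omega$ for all $r$ be given. Then with $\mathcal T(\omega\varepsilon)$ operations one obtains an $\varepsilon$-approximation $\mathcal A\subseteq M$ with probability at least $1-\xi$.*

The algorithm works with homogeneous data. A *pencil* on a Euclidean space is a family $A(\lambda)=\sum_{j=1}^k\lambda_jA_j$ of symmetric operators. We put
$$q_A(x):=(x^TA_jx)_{j=1}^k,\qquad W(A):=\{q_A(x)\mid\|x\|=1\}.$$
The pencil is *admissible* if $W(A)\subseteq B^k$ and $A_1=aa^T$ for a known vector $a$. Then $\|A(\lambda)\|\le\|\lambda\|$, and $q_A$ is 2-Lipschitz on the unit ball. Restricting the forms to a subspace preserves admissibility.

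The letter $c$ denotes positive numbers which depend only on $k$ and may change from line to line. The constants in $O(k)$ are absolute. We use a parameter $\delta\le\delta_0(k)\le1/25$, where $\delta_0(k)$ is so small that each of the finitely many constants $c$ below is at most $1/\delta$. Further,
$$\rho:=\delta^3,\qquad R:=(k+1)^3+k+1 .$$

We need the following known facts, in dimensions $d\le k$.

- **(F1)** A convex body $C\subseteq\mathbb R^d$ satisfies $\operatorname{vol}(C-C)\le4^d\operatorname{vol}C$ (Rogers–Shephard). If $C=-C$, its polar satisfies $\operatorname{vol}C\cdot\operatorname{vol}C^\circ\le(\operatorname{vol}B^d)^2$ (Blaschke–Santaló). See [22].
- **(F2)** If a convex body $C$ contains no point of a lattice $\Gamma$, then the dual lattice contains some $w\ne0$ with $\max_Cw^Tx-\min_Cw^Tx\le c$ (flatness theorem; see [4]).
- **(F3)** Any $(r-1)(k+1)+1$ points of $\mathbb R^k$ can be split into $r$ classes whose convex hulls have a common point [23].
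- **(F4)** Let $E=z+JB^d$ be an ellipsoid and $w\ne0$. With $c$ operations one finds an ellipsoid of volume at most $(1-1/c)\operatorname{vol}E$ which contains $\{x\in E\mid w^T(x-z)\le\|J^Tw\|/(2d)\}$ (shallow cut; see [12]).
- **(F5)** If the number of variables, the number of polynomials, and their degrees are bounded, then solvability of a system of real polynomial inequalities is decided with a bounded number of operations [20].

Let $S$ be symmetric with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $w^1,w^2,\dots$. The *deficit* of an orthogonal projector $P$ of rank $r$ is $\operatorname{def}_S(P):=\sum_{l\le r}\mu_l-\operatorname{tr}(SP)$. Since $\operatorname{tr}P=r$, we have for every $t$
$$\operatorname{def}_S(P)=\sum_{l\le r}(\mu_l-t)\|(I-P)w^l\|^2+\sum_{l>r}(t-\mu_l)\|Pw^l\|^2. \tag{1}$$
For $\mu_{r+1}\le t\le\mu_r$ all terms are nonnegative. This is Fan's maximum principle [9].

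Orthonormal vectors $z^1,\dots,z^R$ are called *Ritz vectors of tolerance $\tau$* if $(z^l)^TSz^l\ge\mu_l-\tau/R$ for all $l$. Let $\hat P_r$ project onto the span of the first $r$ of them. Then for $r,i\le R$ and every unit vector $u$ in the range of $\hat P_R$,
$$0\le\operatorname{def}_S(\hat P_r)\le\tau,\qquad|(z^i)^TSz^i-\mu_i|\le\tau,\qquad u^TSu\ge\mu_R-\tau. \tag{2}$$
The second estimate follows by subtracting two consecutive deficits. The third follows from $\operatorname{def}_S(\hat P_R-uu^T)\ge0$.

Ritz vectors are found by the standard randomized subspace iteration (cf. [13]). This is our only use of randomness.

**Lemma 2.4.** *Let $S$ have order $n\ge R$ and $\|S\|\le2\sqrt k$, and let $\tau,\xi\in(0,1)$. With probability at least $1-\xi$, Ritz vectors of tolerance $\tau$ are found with $c\tau^{-1}\log(2n/(\tau\xi))$ products with $S$ and $cn$ further operations per product.*

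*Proof.* The matrix $G=2I+S/(2\sqrt k)$ has eigenvalues $\beta_l\in[1,3]$. Let $\Omega$ be a Gaussian $n\times R$ matrix, $Y$ the range of $G^t\Omega$, and $\zeta=\tau/(4R\sqrt k)$. In the eigenbasis, split $\Omega$ into its first $R$ rows $\Omega_1$ and the rest $\Omega_2$, and split $G$ into $G_1,G_2$ accordingly.

The distance of each column of $\Omega_1$ from the span of the others is the modulus of a standard normal variable. Together with Markov's inequality for $\Omega_2$, this gives $\|\Omega_2\Omega_1^{-1}\|\le\chi:=(2n/\xi)^{O(1)}$ with probability at least $1-\xi$.

Let $l\le R$ and $x\in\operatorname{span}(w^1,\dots,w^l)$. Then $Y$ contains $x+x'$, where $x'=G_2^t\Omega_2\Omega_1^{-1}G_1^{-t}x$. The part of $x'$ belonging to eigenvalues below $\beta_l-\zeta$ has norm at most $(1-\zeta/3)^t\chi\|x\|$. Hence
$$(x+x')^T\big(G-(\beta_l-\zeta)I\big)(x+x')\ge\big(\zeta-2(1-\zeta/3)^{2t}\chi^2\big)\|x\|^2\ge0$$
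for some $t=O(\zeta^{-1}\log(\chi/\zeta))$. By the Courant–Fischer theorem, the $l$th eigenvalue of $S$ restricted to $Y$ is at least $\mu_l-\tau/(2R)$. It remains to diagonalize this $R\times R$ matrix up to the error $\tau/(2R)$, for instance by Jacobi's method. □

**Lemma 2.5.** *For an explicitly given admissible pencil in dimension at most $R$, a set $Z$ of unit vectors with $W(A)\subseteq q_A(Z)+\delta B^k$ can be computed with $\delta^{-O(k)}$ operations.*

*Proof.* For each point $b$ of a $\delta/4$-net of $B^k$, decide by (F5) whether some unit vector satisfies $\|q_A(x)-b\|\le\delta/4$. If so, locate such a vector up to $\delta/8$ by bisection of the coordinates, and normalize the result. Its image is within $3\delta/4$ of $b$. □

## 3. The new branching algorithm.

In this section $A$ is an admissible pencil in dimension greater than $R$. Until section 5 we assume that all calls of Lemma 2.4 succeed. We measure the size of the image by
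$$D_A:=\operatorname{conv}(W(A)-W(A))+\delta^4B^k,\qquad\Phi(A):=\frac{\operatorname{vol}D_A}{\operatorname{vol}(\delta^4B^k)} .$$
Since $D_A\subseteq3B^k$, we have
$$1\le\Phi(A)\le\delta^{-4k-1}. \tag{3}$$
We will construct $\delta^{-O(j)}$ new pencils of *level* $j$ for $j=1,\dots,3k$. Those which are needed to cover the image reduce $\Phi$ by the factor $\delta^j$.

### 3.1. Bounding boxes and slices.

**Lemma 3.1.** *With $\delta^{-O(k)}$ calls of Lemma 2.4 and further operations, one finds an orthonormal basis $u^1,\dots,u^k$ and numbers $\sigma_1\ge\dots\ge\sigma_k>0$ such that the box $X_A:=\{b\mid|b^Tu^j|\le\sigma_j\ \forall j\}$ satisfies $D_A\subseteq X_A$ and $\operatorname{vol}X_A\le c\operatorname{vol}D_A$.*

*Proof.* For each $\lambda$ in a $\delta^4/8$-net of the unit sphere, compute a first Ritz vector of $A(\lambda)$ of tolerance $\delta^4/4$. The images of these vectors form a set $E\subseteq W(A)$. A comparison of support functions gives $W(A)\subseteq\operatorname{conv}E+\frac12\delta^4B^k$. Thus $E':=E-E+\{\pm2\delta^4\}^k$ satisfies $D_A\subseteq\operatorname{conv}E'\subseteq2\sqrt k\,D_A$.

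Choose successively $b^j\in E'$ at maximal distance $\sigma_j$ from $\operatorname{span}(b^1,\dots,b^{j-1})$, and orthonormalize the $b^j$ to obtain the $u^j$. Then $E'\subseteq X_A$. Moreover, $\operatorname{conv}\{\pm b^j\}\subseteq\operatorname{conv}E'$ has volume $\operatorname{vol}X_A/k!$. □

Let $d$ be the number of indices with $\sigma_j>\delta$, and let $\Pi$ project onto $\operatorname{span}(u^1,\dots,u^d)$. The remaining directions are already resolved, because
$$\|(I-\Pi)(b-b')\|\le\sqrt k\,\delta\quad\text{for all }b,b'\in W(A). \tag{4}$$
Define $L:\mathbb R^k\to\mathbb R^d$ by $(Lb)_j=b^Tu^j/\sigma_j$. Fix any $b^0\in W(A)$ and introduce the rescaled pencil
$$\tilde A(\lambda):=A(L^T\lambda)-(\lambda^TLb^0)I,\qquad\tilde q(x):=L\big(q_A(x)-\|x\|^2b^0\big).$$
On unit vectors $\tilde q$ takes values in $[-1,1]^d$. Hence $\|\tilde A(\lambda)\|\le\sqrt k\|\lambda\|$.

If $a\ne0$, choose a unit vector $a'\perp a$ and put $H_\theta:=(\cos\theta\,a/\|a\|+\sin\theta\,a')^\perp$. The hyperplanes $H_\theta$ with $\theta\in\{0,\delta,2\delta,\dots\}\cap[0,\pi]$ are the *slices*. They allow us to reach interior points of the image by eigenvectors.

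**Lemma 3.2.** *Let $b\in W(A)$ with $b_1>\sqrt k\,\delta$. Then $a\ne0$ and $d\ge1$. Moreover, there are a slice $H$, unit vectors $y\in H$ and $\lambda\in\mathbb R^d$, and an index $i\le k+1$ such that*

(i) $\|q_A(y)-b\|\le(2+\sqrt k)\delta$, *and*

(ii) *$y$ is the $i$th vector of an orthonormal eigenbasis of $\tilde A(\lambda)$ restricted to $H$, ordered by decreasing eigenvalues.*

*Proof.* Clearly $a\ne0$. Let $\varphi(\theta)$ be the minimum of $\|\Pi(q_A(x)-b)\|$ over the unit vectors of $H_\theta$. The hyperplanes arise from each other by rotations, so $\varphi$ is 2-Lipschitz. It has a zero in $[0,\pi]$, because a preimage of $b$ lies in some $H_\theta$. The first form vanishes on $H_0$, so (4) gives $\varphi(0)>0$. In particular $d\ge1$.

Let $\theta$ be the last grid point before the first zero of $\varphi$, and let $H=H_\theta$. Then $0<\varphi(\theta)\le2\delta$. By (4), a minimizer $y\in H$ satisfies (i).

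Put $\eta=\Pi(b-q_A(y))\ne0$, and restrict all forms to $H$. For a unit vector $x\in H$ orthogonal to $y$,
$$q_A(y\cos t+x\sin t)=q_A(y)+\sin(2t)\,(x^TA_jy)_j+\sin^2t\,\big(q_A(x)-q_A(y)\big).$$
Minimality at $t=0$ gives $x^TA(\eta)y=0$. So $y$ is an eigenvector of $A(\eta)$, with eigenvalue $\mu=\eta^Tq_A(y)$.

If $x$ is also orthogonal to $A_1y,\dots,A_ky$, the terms of second order give $x^TA(\eta)x\le\mu$. Therefore at most $k$ eigenvalues exceed $\mu$. Finally, $\eta$ is a positive multiple of $L^T\lambda$ for a unit vector $\lambda$. This proves (ii). □

### 3.2. A convex body which localizes eigenvectors.

Fix a slice $H$ and restrict all forms to it. For an orthogonal projector $P$ on $H$, let $\tilde q(P)$ be the sum of $\tilde q$ over an orthonormal basis of its range. Define
$$K_r:=\operatorname{conv}\{\tilde q(P)\mid\operatorname{rank}P=r\},\qquad K:=K_1+\dots+K_{k+1}+B^d .$$
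Then $K\subseteq r_KB^d$ with $r_K:=(k+1)^2\sqrt k+1$. By Fan's principle, the support function of $K$ is
$$h(\lambda)=\|\lambda\|+\sum_{r=1}^{k+1}\sum_{l\le r}\mu_l(\tilde A(\lambda)).$$
We write $\Delta(\lambda,v):=h(\lambda)-\lambda^Tv$. This function is convex in $\lambda$, affine in $v$, and nonnegative for $v\in K$. The sets $C(\lambda,t):=\{v\in K\mid\Delta(\lambda,v)\le t\}$ are the *caps* of $K$.

**Lemma 3.3.** *Let $y,\lambda,i$ satisfy Lemma 3.2*(ii)*. There is a point $v^*\in K$ with $\Delta(\lambda,v^*)=0$ which has the following property. For every $\lambda'\in\mathbb R^d$, the ordered eigenvalues $\mu_l$ and the eigenvectors $w^l$ of $\tilde A(\lambda')$ satisfy*
$$\sum_l|\mu_l-\mu_i|\,(y^Tw^l)^2\le\Delta(\lambda',v^*).$$

*Proof.* Let $P_r$ project onto the first $r$ vectors of the eigenbasis in Lemma 3.2(ii). Put $v^*=\lambda+\sum_{r=1}^{k+1}\tilde q(P_r)$. Then $\Delta(\lambda,v^*)=0$. For $S=\tilde A(\lambda')$ we have
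$$\Delta(\lambda',v^*)\ge\operatorname{def}_S(P_{i-1})+\operatorname{def}_S(P_i).$$
Apply (1) to both deficits with $t=\mu_i$. The unit vector $y$ lies in the ranges of $I-P_{i-1}$ and of $P_i$. Hence the first deficit is at least $\sum_{l<i}(\mu_l-\mu_i)(y^Tw^l)^2$, and the second is at least $\sum_{l>i}(\mu_i-\mu_l)(y^Tw^l)^2$. □

Thus we need not know $\lambda$. Any thin cap which contains $v^*$ places $y$ near a spectral subspace, and no eigenvalue gap is required.

### 3.3. Selected cuts.

The next lemma recovers a suitable normal vector from one point of a cap.

**Lemma 3.4.** *Given $v\in\mathbb R^d$ and $\tau\in(0,1)$, there is a procedure with $c\log(2/\tau)$ calls of Lemma 2.4 of tolerance $\tau$ which returns either nothing or a vector $\lambda'\in2B^d$. If $v\in K$ and some unit vector $\lambda$ has $\Delta(\lambda,v)\le\tau/2$, then it returns a vector, and*
$$\Delta(\lambda',v)\le2\tau,\qquad\Delta(\lambda,v')\le c\big(\Delta(\lambda',v')+\tau\big)\quad\text{for all }v'\in K. \tag{5}$$

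*Proof.* Let $\Lambda_t:=\{\eta\in2B^d\mid\Delta(\eta,v)\le t\}$. We maintain an ellipsoid $\lambda'+JB^d\supseteq\Lambda_\tau$, starting with $2B^d$. We test the $2d$ points $\eta=\lambda'\pm J_l/(2d)$, where $J_l$ are the columns of $J$.

If $\|\eta\|>2$, a hyperplane separates $\eta$ from $\Lambda_\tau$. Otherwise Ritz vectors of $\tilde A(\eta)$ yield a point $\hat v\in K$ with $\Delta(\eta,\hat v)\le(k+1)^2\tau/R\le\tau$. If $\eta^T(\hat v-v)>\tau$, then the linear form given by $\hat v-v$ separates $\eta$ from $\Lambda_\tau$. If not, then $\eta\in\Lambda_{2\tau}$.

Whenever a test point is separated, we shrink the ellipsoid by (F4). If none is separated, we return $\lambda'$. After $c\log(2/\tau)$ steps we stop and return nothing.

Under the hypothesis, $\Lambda_\tau$ contains the ball of radius $\tau/(4r_K)$ around $\lambda$. A comparison of volumes shows that a vector is returned. The convex set $\Lambda_{2\tau}$ then contains all test points, and hence $\lambda'+JB^d/(2d^{3/2})$. In particular it contains $\lambda'$ and $\eta:=\lambda'-(\lambda-\lambda')/(2d^{3/2})$.

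We have $\lambda'=\theta\lambda+(1-\theta)\eta$ with $\theta=1/(1+2d^{3/2})$. For $v'\in K$ it follows that
$$\begin{aligned}\theta\Delta(\lambda,v')&\le\theta\Delta(\lambda,v')+(1-\theta)\Delta(\eta,v')\\&=\theta\Delta(\lambda,v)+(1-\theta)\Delta(\eta,v)+\lambda'^T(v-v')\ \le\ 2\tau+\Delta(\lambda',v').\qquad\square\end{aligned}$$

The points $v$ are taken from sets which meet all convex bodies of a given volume, whatever their shape.

**Lemma 3.5.** *For $V\in(0,1)$ one can construct, with $cV^{-O(1)}$ operations, a set of at most $cV^{-2}$ points which meets every convex body $C\subseteq r_KB^d$ with $\operatorname{vol}C\ge V$.*

*Proof.* After scaling we may work in $[0,1]^d$. The real vectors $w$ which satisfy the width bound in (F2) form the body $D=c(C-C)^\circ$. It has volume at most $c/V$ by (F1), and it contains a ball of radius $1/c$ around the origin. Therefore it contains at most $n_0:=\lceil c/V\rceil$ integer points, where $n_0$ does not depend on $C$.

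Choose a prime $\ell$ with $dn_0<\ell\le2dn_0$. No nonzero integer point $w\in D$ is divisible by $\ell$, since otherwise $w/\ell,2w/\ell,\dots,w$ would be $\ell$ integer points of $D$. So each of the polynomials $\sum_iw_it^{i-1}$ has fewer than $d$ roots modulo $\ell$. Some $t\in\{0,\dots,\ell-1\}$ is a root of none of them.

The dual of the lattice $\Gamma_t:=\mathbb Z^d+\mathbb Z\,(1,t,\dots,t^{d-1})/\ell$ consists of the integer vectors with $\sum_iw_it^{i-1}\equiv0\pmod\ell$. By (F2), $\Gamma_t$ meets $C$. The union of the sets $\Gamma_t\cap[0,1]^d$ over all $t$ has at most $2^d\ell^2$ points. □

Let $\mathcal G_j$ be this set for $V=\delta^{4j+9}$. Finding a small cap requires a large $j$. The next lemma shows that, at a suitable width, this cost is matched by the smallness of the next wider cap, even after that cap is thickened by $\rho$.

**Lemma 3.6.** *Let $\lambda$ be a unit vector and $C_s:=C(\lambda,\rho^s)$. There are integers $1\le s\le j\le3k$ with*
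$$\operatorname{vol}(C_s+\rho B^d)\le\delta^{j+1}\qquad\text{and}\qquad2^{-d}\operatorname{vol}C_{s+1}\ge\delta^{4j+9}.$$

*Proof.* Put $\gamma_t=\operatorname{vol}(C_t+\rho B^d)$ for $t\ge1$. This set contains a ball of radius $\rho$ and lies in a slab of width $3\rho$. Hence
$$\delta^{3k+1}\le\gamma_t\le c\rho\le\delta^2 .$$
The cap $C_0$ contains half of a unit ball, so $\operatorname{vol}C_0\ge1/c$. We claim that
$$\operatorname{vol}C_t\ge\gamma_t\operatorname{vol}C_{t-1}/c\qquad(t\ge1). \tag{6}$$

Choose $v^*\in K$ with $\Delta(\lambda,v^*)=0$. Then $C':=v^*+\rho(C_{t-1}-v^*)$ lies in $C_t$ and has diameter at most $2r_K\rho$. Let $E\subseteq C_t$ be a maximal set whose pairwise distances exceed $2r_K\rho$. Maximality gives $\gamma_t\le c|E|\rho^d$. The sets $(v+C')/2$ with $v\in E$ are disjoint subsets of $C_t$, so $\operatorname{vol}C_t\ge|E|(\rho/2)^d\operatorname{vol}C_{t-1}$. This proves (6).

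Let $s\ge1$ be the first index with $\gamma_{s+1}\ge\gamma_s^2$. It exists because the $\gamma_t$ are bounded away from zero. Define $j$ by $\delta^{j+2}<\gamma_s\le\delta^{j+1}$. Then $j\le3k$.

For $t\le s$ the choice of $s$ gives $\gamma_s\le\gamma_t^{2^{s-t}}$. With $t=1$ we get $\gamma_s\le\delta^{2^s}$, and so $j\ge2^s-1\ge s$. We also get $\gamma_1\cdots\gamma_s\ge\gamma_s^2$. Iterating (6) at most $3k+1$ times now yields
$$2^{-d}\operatorname{vol}C_{s+1}\ge\gamma_1\cdots\gamma_{s+1}/c\ge\gamma_s^4/c\ge\delta^{4j+9}.\qquad\square$$

### 3.4. Restriction by polynomial filters.

A spectral subspace may be too large to be computed. We apply a polynomial filter instead, and restore the lost norm without leaving the image set.

**Lemma 3.7** (cf. [16, 17]). *Every subspace of $H$ of dimension greater than $(k+1)^3$ contains a subspace $U$ of dimension $k+2$ on which $q_A(u)=\|u\|^2b^*$ for some $b^*\in W(A)$ with $b^*_1=0$. For every $x\in H$ with $\|x\|\le1$ there is a unit vector in $H$ with image $q_A(x)+(1-\|x\|^2)b^*$. Given a basis of the subspace, $U$ and this vector are found with $c$ products with $A$ and $cn$ further operations.*

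*Proof.* Choose successively $(k+1)^2+1$ unit vectors $x^l$ in the given subspace, each orthogonal to $x^t,A_1x^t,\dots,A_kx^t$ for all $t<l$. By (F3), their images split into $k+2$ classes, each of which has the same point $b^*$ as a convex combination $\sum\theta_lq_A(x^l)$. The classes and weights are found by solving boundedly many linear systems. The $k+2$ vectors $\sum\sqrt{\theta_l}\,x^l$, one for each class, span $U$. Since $U$ contains a unit vector orthogonal to $a$, we have $b_1^*=0$.

Given $x$, choose a unit vector $u\in U$ orthogonal to $x,A_1x,\dots,A_kx$. Then $x+\sqrt{1-\|x\|^2}\,u$ has the required image. □

Let $\lambda'\in2B^d$, $s\ge1$, and $i\le k+1$ be given, together with Ritz vectors $z^1,\dots,z^R$ of $S=\tilde A(\lambda')$ on $H$. Apply Lemma 3.7 to $\operatorname{span}(z^i,\dots,z^R)$ to obtain $U$ and $b^*$. Put
$$\nu:=(z^i)^TSz^i,\qquad\kappa:=\Big\lceil\frac{16k}{(\delta\rho^s)^2}\Big\rceil,\qquad\phi(t):=\Big(1-\frac{(t-\nu)^2}{16k}\Big)^{\kappa},\qquad F:=\phi(S).$$
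As $\|S\|\le2\sqrt k$, we have $0\le\phi\le1$ on the spectrum of $S$. The associated *child* of $A$ is the pencil on $H$ given by
$$A'(\eta):=FA(\eta)F+(\eta^Tb^*)(I-F^2),\qquad q_{A'}(x)=q_A(Fx)+(1-\|Fx\|^2)b^*. \tag{7}$$
By Lemma 3.7, every unit vector $x$ has a computable *lift*, that is, a unit vector $x^+$ with $q_A(x^+)=q_{A'}(x)$. In particular
$$W(A')\subseteq W(A). \tag{8}$$
Since $b_1^*=0$, we have $A_1'=(Fa_H)(Fa_H)^T$, where $a_H$ is the projection of $a$ onto $H$. So $A'$ is admissible. It is stored only as a routine for products, and $H$ is identified with a coordinate space by a Householder reflection.

### 3.5. The complete algorithm.

Each subproblem carries an integer budget $\beta$. A child whose level exceeds the budget is discarded.

**Algorithm 1.** Cover$(A,\beta)$.

INPUT: an admissible pencil $A$ and an integer $\beta\ge0$.
OUTPUT: a finite set $Z$ of unit vectors.

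1. If the dimension is at most $R$, return the set from Lemma 2.5.
2. Set $Z\leftarrow\emptyset$ and compute $X_A$. If $a=0$ or $d=0$, return $Z$.
3. For every slice $H$, all integers $1\le s\le j\le3k$, and every $v\in\mathcal G_j$:
   - (a) Apply Lemma 3.4 to $v$ with $\tau=\rho^{s+1}$. If it returns no vector $\lambda'$, skip (b)–(d).
   - (b) Compute Ritz vectors $z^1,\dots,z^R$ of $\tilde A(\lambda')$ on $H$ of tolerance $\tau$.
   - (c) Apply Lemma 2.5 to $A$ restricted to $\operatorname{span}(z^1,\dots,z^R)$, and add the result to $Z$.
   - (d) If $j\le\beta$, then for $i=1,\dots,k+1$ form the child $A'$ from (7), and add the lifts of all vectors in Cover$(A',\beta-j)$ to $Z$.
4. Return $Z$.

The children which belong to a pass of the loop with parameter $j$ have level $j$, whether or not they are discarded.

## 4. Convergence results.

### 4.1. Termination and running time.

**Lemma 4.1.** *Let $A$ be an admissible pencil on $\mathbb R^n$ for which a product costs at most $cN$ operations, where $N\ge n$. Then* Cover$(A,4k+1)$ *creates $\delta^{-O(k)}$ subproblems and calls Lemma 2.4 at most $\delta^{-O(k)}$ times. If each call is run with failure probability $\xi'$, the total cost is $\delta^{-O(k)}N\log(2n/\xi')$.*

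*Proof.* There are at most $c/\delta$ slices, and $|\mathcal G_j|\le c\delta^{-8j-18}$. So a subproblem has at most $\delta^{-8j-20}\le\delta^{-28j}$ children of level $j$. The largest possible number $t_\beta$ of subproblems for budget $\beta$ satisfies
$$t_\beta\le1+\sum_{j=1}^\beta\delta^{-28j}t_{\beta-j}.$$
Induction gives $t_\beta\le(2\delta^{-28})^\beta$.

By (7), a product with a child of level $j$ costs at most $c\kappa\le\delta^{-3-6s}\le\delta^{-9j}$ times the bound for its parent. The levels along a branch sum to at most $4k+1$. Hence every product, in every subproblem, costs $\delta^{-O(k)}N$ operations.

Within one subproblem the loop has $\delta^{-O(k)}$ passes, and all tolerances are at least $\rho^{3k+1}$. Altogether $\delta^{-O(k)}$ vectors are generated, and each is lifted at most $4k+1$ times. The costs stated in sections 2 and 3 now give the claim. □

### 4.2. Correctness.

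**Lemma 4.2.** *Let $A$ be admissible in dimension greater than $R$, and let $b\in W(A)$ with $b_1>\sqrt k\,\delta$. Then at least one of the following holds.*

(i) *Step* 3(c) *adds a vector whose image is within $15k\delta$ of $b$.*

(ii) *There is a child $A'$ of some level $j$ with $\operatorname{dist}(b,W(A'))\le15k\delta$ and $\Phi(A')\le\delta^j\Phi(A)$.*

*Proof.* Take $H,y,\lambda,i$ from Lemma 3.2, $v^*$ from Lemma 3.3, and $s,j$ from Lemma 3.6. Put $T=\rho^s$ and $\tau=\rho T$.

The convex body $(v^*+C_{s+1})/2\subseteq K$ has volume at least $\delta^{4j+9}$, so it contains some $v\in\mathcal G_j$. We consider the pass of the loop for $(H,s,j,v)$. Since $\Delta(\lambda,v)\le\tau/2$, step 3(a) returns a vector $\lambda'$ with (5). As $v$ is the midpoint of $v^*$ and a point of $K$, we have $\Delta(\lambda',v^*)\le2\Delta(\lambda',v)\le4\tau$.

Let $\mu_l,w^l$ be the ordered eigenpairs of $S=\tilde A(\lambda')$ on $H$. Lemma 3.3 gives
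$$\sum_l|\mu_l-\mu_i|\,(y^Tw^l)^2\le4\tau. \tag{9}$$

*Case 1: $\mu_R<\mu_i-T$.* Let $E$ be spanned by the $w^l$ with $\mu_l\ge\mu_i-T/2$. By (9), $\operatorname{dist}(y,E)^2\le8\rho$. From (2) and from (1) with $r=R$ and $t=\mu_R$ we get
$$\sum_{w^l\in E}\|(I-\hat P_R)w^l\|^2\le2\tau/T=2\rho .$$
Hence $\|(I-\hat P_R)y\|\le\sqrt{8\rho}+\sqrt{2\rho}\le\delta$. The span of the Ritz vectors therefore contains a unit vector within $2\delta$ of $y$. Step 3(c) adds a vector whose image is within $5\delta$ of $q_A(y)$. With Lemma 3.2(i), this proves (i).

*Case 2: $\mu_R\ge\mu_i-T$.* We show that the child $A'$ with index $i$ satisfies (ii).

First we estimate the distance. On the spectrum of $S$, Bernoulli's inequality gives $0\le1-\phi(t)\le\min\{1,\,2(t-\nu)^2/(\delta T)^2\}$. Thus $(1-\phi(t))^2\le\sqrt2\,|t-\nu|/(\delta T)$. By (9) and $|\nu-\mu_i|\le\tau$,
$$\|y-Fy\|^2\le\frac{5\sqrt2\,\tau}{\delta T}\le9\delta^2 .$$
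By (7), $\|q_{A'}(y)-q_A(y)\|\le12\delta$. So $\operatorname{dist}(b,W(A'))\le(14+\sqrt k)\delta\le15k\delta$.

Next we estimate the volume. Put $D=C_s-C_s$. For projectors $P,P'$ of equal rank $r\le k+1$ we claim that
$$\operatorname{def}_S(P),\ \operatorname{def}_S(P')\le2T\quad\Longrightarrow\quad\tilde q(P)-\tilde q(P')\in cD. \tag{10}$$
This is trivial for $r=0$. Otherwise, add to $\tilde q(P)$ and to $\tilde q(P')$ the same maximizers of $\lambda'$ over the summands of $K$ other than $K_r$. Each of the two resulting points $v'\in K$ has $\Delta(\lambda',v')\le2T$. By (5), $\Delta(\lambda,v')\le cT$ with some $c\ge1$. So $v^*+(v'-v^*)/c\in C_s$, and (10) follows.

Let $P_r$ now project onto $\operatorname{span}(w^1,\dots,w^r)$. Let $V$ be spanned by the $w^l$ with $|\mu_l-\mu_i|\le T$, and let $r<i$ be the number of eigenvalues above $\mu_i+T$. For a unit vector $x\in V$, apply (10) to $P_r+xx^T$ and $P_r+w^i(w^i)^T$. This gives $\tilde q(x)-\tilde q(w^i)\in cD$.

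For a unit vector $u\in U$, the projector $\hat P_{i-1}+uu^T$ has deficit at most $2\tau+T\le2T$, by (2) and the assumption of Case 2. Two applications of (10) give
$$\tilde q(u)-\tilde q(w^i)=\big[\tilde q(\hat P_{i-1}+uu^T)-\tilde q(P_i)\big]-\big[\tilde q(\hat P_{i-1})-\tilde q(P_{i-1})\big]\in cD .$$

Define $\psi(x):=L(q_A(x)-\|x\|^2b^*)$. For unit vectors $x$ we have $\psi(x)=\tilde q(x)-\tilde q(u)\in[-1,1]^d$. So $\psi$ is $2\sqrt k$-Lipschitz on the unit ball. By the last two inclusions and homogeneity, it maps the unit ball of $V$ into $cD$.

An eigenvalue $t$ which does not belong to $V$ has $|t-\nu|\ge T/2$, and therefore $\phi(t)\le\exp(-1/(4\delta^2))\le\rho$. Thus for every unit vector $x\in H$, the vector $Fx$ is within $\rho$ of the unit ball of $V$. It follows that
$$L\big(q_{A'}(x)-b^*\big)=\psi(Fx)\in c(D+\rho B^d).$$
Since also $L(\delta^4B^k)\subseteq\rho B^d$, (F1) and Lemma 3.6 yield
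$$\operatorname{vol}(LD_{A'})\le c\operatorname{vol}(C_s+\rho B^d)\le c\,\delta^{j+1}.$$
By (8) we have $D_{A'}\subseteq X_A$, which bounds the last $k-d$ coordinates. Hence
$$\operatorname{vol}D_{A'}\le\operatorname{vol}(LD_{A'})\prod_{l\le d}\sigma_l\prod_{l>d}2\sigma_l\le c\,\delta^{j+1}\operatorname{vol}X_A\le\delta^j\operatorname{vol}D_A.\qquad\square$$

**Theorem 4.3.** *Let $A$ be admissible, $\varepsilon\in(0,1)$, and $\delta=\min\{\delta_0(k),\varepsilon/(90k^2)\}$. Suppose that all calls of Lemma 2.4 succeed, and let $Z=$* Cover$(A,4k+1)$*. Then every $b\in W(A)$ with $b_1>\varepsilon$ is within $\varepsilon$ of $q_A(Z)$.*

*Proof.* We prove the following by induction on $\beta$. If $\Phi(A)\le\delta^{-\beta}$ and $b\in W(A)$ has $b_1>15k(\beta+1)\delta$, then Cover$(A,\beta)$ returns a vector whose image is within $15k(\beta+1)\delta$ of $b$.

This is clear in dimension at most $R$ and in case (i) of Lemma 4.2. In case (ii) we have
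$$1\le\Phi(A')\le\delta^{j-\beta}.$$
So $1\le j\le\beta$, and the child is not discarded. In particular, this case does not occur for $\beta=0$.

There is a point $b'\in W(A')$ within $15k\delta$ of $b$. It satisfies $b_1'>15k\beta\delta\ge15k(\beta-j+1)\delta$. The induction hypothesis for $(A',\beta-j)$ gives a vector whose image is within $15k\beta\delta$ of $b'$. Its lift has the same image, which completes the induction.

By (3), the statement applies to $A$ with $\beta=4k+1$. Finally, $15k(4k+2)\delta\le\varepsilon$. □

## 5. Handling of linear terms and constraints.

*Proof of Theorem 2.2.* Let $Q_j$ be the matrix of $q_j$. Write the points of $\mathbb R^{n+2}$ as $w=(w_0,\bar w,w_{n+1})$. Define a pencil of $k+1$ forms by
$$\sqrt{k+1}\;q_A(w):=\Big(w_0^2,\ \big((w_0,\bar w^T)Q_j(w_0,\bar w^T)^T\big)_{j=1}^k\Big).$$
It is admissible. For $y\in B^n$, the unit vector $(1,y,\sqrt{1-\|y\|^2})/\sqrt2$ has the image $(1,q(y))/(2\sqrt{k+1})$.

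Apply Theorem 4.3 with $k+1$ forms and the accuracy $\varepsilon/(20\sqrt{k+1})$. For each returned $w$, choose the sign such that $w_0\ge0$, and output the projection $x$ of $\sqrt2\,\bar w$ onto $B^n$.

Let $y\in B^n$. For some returned $w$, every coordinate of $2\sqrt{k+1}\,q_A(w)$ is within $\varepsilon/10$ of the corresponding coordinate of $(1,q(y))$. In particular $|2w_0^2-1|\le\varepsilon/10$, and so $2\|\bar w\|^2\le1+\varepsilon/10$. The vectors $(1,x)$ and $\sqrt2(w_0,\bar w)$ therefore have distance at most $\varepsilon/5$. Both have norm at most $\sqrt2$. Hence
$$|q_j(x)-q_j(y)|\le2\sqrt2\,\varepsilon/5+\varepsilon/10<\varepsilon\quad\text{for all }j.$$

Each call of Lemma 2.4 uses fresh random numbers. We take $\xi'$ to be $\xi$ divided by the bound on the number of calls, so that all calls succeed with probability at least $1-\xi$. Lemma 4.1 gives the running time. If a failed call leads to an undefined step or to an excess of this time, we stop.

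For the deterministic version, form each matrix passed to Lemma 2.4 explicitly, using at most $n+2$ products with $N=O(n^2)$. Then use its leading eigenvectors as Ritz vectors. □

*Proof of Theorem 2.3.* Apply Theorem 2.2 to $q=(f,g)$ with an accuracy $\varepsilon'$. Keep the points with $g_r(x)\le\varepsilon'$ for all $r$. For every $y\in M$, one of the kept points satisfies $f(x)\le f(y)+\varepsilon'e$.

For (i), take $\varepsilon'=\varepsilon/2$. For (ii), take $\varepsilon'=\omega\varepsilon/14$ and replace each kept point by $(1-\theta)x+\theta\hat x$ with $\theta=\varepsilon'/\omega$. The new point is feasible by convexity. Normalized quadratics are 3-Lipschitz on $B^n$, so the error in each objective grows to at most $\varepsilon'+6\theta\le\varepsilon/2$.

In both cases let $\mathcal A$ consist of the resulting points whose images are not dominated by the image of another one. For every $y\in M$ there is still an $x'\in\mathcal A$ with $f(x')\le f(y)+\frac\varepsilon2e$. If $f(y)\le f(x)-\varepsilon e$ held for some $x\in\mathcal A$, then $f(x')<f(x)$, which is impossible. So $\mathcal A$ is an $\varepsilon$-approximation. The additional work is absorbed by enlarging $C(k)$ and $c_0$. □

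For $m=1$, Theorem 2.3 is an additive approximation scheme for quadratic programs on a ball with any fixed number of quadratic constraints. The case $p=1$ contains the CDT problem.

## 6. Lower bounds and applications.

### 6.1. Two test instances.

The first instance shows that, for $m\ge2$ and $p\le m$, the exponent in Theorem 2.3 can be improved by at most an absolute factor.

**Proposition 6.1.** *Let $n\ge m\ge2$, $M=B^n$, and $f_j(x)=x_j$. Every $\varepsilon$-approximation has at least $c_m\varepsilon^{-(m-1)}$ points, where $c_m>0$ depends only on $m$.*

*Proof.* Let $\Sigma\subseteq f(M)$ be the set of unit vectors $y\in\mathbb R^m$ with all $y_j\le-1/(2\sqrt m)$. It has positive $(m-1)$-dimensional measure. If $y\in\Sigma$ and $f(x)\le y+\varepsilon e$, then
$$\sum_j|y_j|(y_j-x_j+\varepsilon)=-1+y^Tf(x)+\varepsilon\|y\|_1\le\varepsilon\sqrt m .$$
Hence $0\le y_j-x_j+\varepsilon\le2m\varepsilon$ for all $j$. So each $x$ serves only the points of $\Sigma$ in one cube of side $2m\varepsilon$. □

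The second instance shows that no choice of convex lower bound sets makes box subdivision polynomial in $n$.

**Proposition 6.2.** *Let $s(x)=e^Tx/\sqrt n$ and $f=-\frac12\big((1+s)^2,(1-s)^2\big)^T$. Suppose that $B^n$ is covered by $t$ axis-parallel boxes, and that each of these boxes $X$ has a convex set $LB$ with*
$$f(X\cap B^n)\subseteq LB+\mathbb R^2_+\subseteq f(B^n)-\varepsilon e+\mathbb R^2_+ .$$
*Then $t\ge(2\varepsilon)^{-n/2}$.*

*Proof.* Let $x,x'\in X\cap B^n$ have the midpoint $\bar x$, and put $\eta=|s(x)-s(x')|/2$. By convexity, $LB+\mathbb R_+^2$ contains $\frac12(f(x)+f(x'))=f(\bar x)-\frac12\eta^2e$. On $[-1,1]$ the first objective decreases with $s$ and the second increases. So no image point is strictly below $f(\bar x)$ in both coordinates, and therefore $\eta^2\le2\varepsilon$.

Intersect $X$ with the cube $[-n^{-1/2},n^{-1/2}]^n\subseteq B^n$, and take for $x,x'$ the lower and the upper vertex of the intersection. Then $\eta$ is the arithmetic mean of its side lengths, measured relative to the side of the cube. So $X$ covers at most the fraction $\eta^n\le(2\varepsilon)^{n/2}$ of the cube. □

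### 6.2. Application to nonquadratic objectives.

Theorem 2.2 approximates the entire image of $q$. It therefore also applies to objectives $f=\Psi\circ q$ with any Lipschitz map $\Psi$, monotone or not. One divides $\varepsilon$ by the Lipschitz constant and evaluates $\Psi$ on $q(Z)$. Test instance 6.1 of [18] has this form with $k=2$ and $N=O(n)$, and its efficient set lies in $B^n$. For fixed $\varepsilon$ and $\xi$, its nondominated set is thus approximated with $O(n\log n)$ operations.

For general objectives with bounded first and second derivatives and Lipschitz continuous Hessians, the theorem can be applied to the Taylor models of second order on a ball of radius $r\le1/2$. It gives the image of that ball up to an error $O(r^3)$, with $r^{-O(m)}\log n$ Hessian-vector products for fixed $m$ and $\xi$. The convex lower bound sets of [18] have an error of second order.

## 7. Conclusions.

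For a fixed number of normalized quadratic objectives and constraints on a ball, the whole nondominated set can be approximated with the same nearly linear dependence on the data as a single weighted sum. The dependence on $1/\varepsilon$ is polynomial, with an exponent linear in the number of functions.

This is a complexity result in exact arithmetic. The factor $C(k)$ grows rapidly, our estimates give a value of $c_0$ in the hundreds, and the algorithm has not been implemented. It approximates the image set only, and does not provide the covering of the efficient set which is part of the $(\varepsilon,\delta)$-efficiency in [18].

It remains open whether the exponent can be brought close to $m-1$ when $p=0$. It would also be of interest to combine the branching rule with the discarding tests of [18], so that dominated parts of the image are never explored.
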